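# A Short Proof of Local Convergence for Asynchronous Modified Newton Methods for Network Flows

Claude

*Autonomous unpublished manuscript*

***Abstract*—El Baz and Elkihel stated that asynchronous Newton multisplitting algorithms converge locally on the dual of a strictly convex network flow problem. We give a short, self-contained proof by a maximum principle, without differentiating the iteration mapping and without spectral radii or regular splitting theory. We assume that the Hessian is nonsingular at the solution and that the modified Hessian tends to it, up to a bounded nonnegative diagonal term. These conditions are weaker than those used tacitly in the original proof, and examples show that the statement is false if either is omitted. The same proof covers the synchronous algorithm and the asynchronous modified Newton method.**

***Keywords*—Convex network flows, Newton multisplitting, asynchronous iterations, discrete maximum principle.**

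## I. Introduction

Routing in a communication network and distributing water or gas both lead to network flow problems with convex costs. In the dual problem, each node carries a price that interacts only with neighboring prices. It is therefore natural to share the prices among processors and to let each processor work with whatever values it has received, however old. For the general theory of such asynchronous iterations, see [2], [3] and [4].

In [1], El Baz and Elkihel proposed asynchronous Newton multisplitting algorithms for the dual problem. Their main result, Theorem 3 of [1], asserts local convergence for any number of inner iterations, under possibly unbounded delays. Related results for nonlinear systems can be found in [5], [6], [7] and [8].

The proof in [1] has three stages, as does the shortest route that we know through the literature.

1. The inner iterations are summed into a matrix formula, and the resulting mapping is differentiated at the solution (see [9], Chapter 10).
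2. The derivative is bounded by the theory of M-matrices and regular splittings. This is done in [1] with a comparison theorem for spectral radii and a proposition of [6]. One may instead use nonnegativity of the inverses to obtain a weighted maximum norm common to all the splittings, as in [10].
3. El Tarazi's theorem [3] turns contraction into asynchronous convergence.

In this paper, we replace the first two stages by one scalar inequality, read from a single row of the inner iteration. It shows that the largest weighted error, over all nodes and all inner iterates, belongs to the starting point, and that every later error is smaller by a fixed factor. We also prove the third stage, so no convergence theorem is quoted.

The tools are classical. The weight vector is the usual one for M-matrices, and it acts as the barrier does in the discrete maximum principle for finite difference schemes. The row estimate is of the kind used for the Jacobi and Gauss-Seidel methods under diagonal dominance (see [2], Chapter 2). The third stage is El Tarazi's result (see [11] for quantitative versions). Our contribution is to apply the row estimate to the nonlinear errors of all inner iterates at once.

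Theorem 3 of [1] is false as printed, because its statement leaves out regularity conditions on which its proof relies. We state them, in a weaker form, as assumptions (R1) and (R2), and we show that neither can be removed. The partition, the number of inner iterations and the delays are as general as in [1].

Section II fixes the problem and the notation. Section III describes the algorithms and contains the whole convergence proof. Section IV gives the counterexamples, and Section V concludes.

## II. Background material

Consider a directed graph with a set $\mathcal N$ of $n$ nodes, a set $\mathcal A$ of arcs and a destination $d$. Each node $i\ne d$ has an input $b_i\ge0$, and $b_d=-\sum_{i\ne d}b_i$. The primal problem is to minimize $\sum_{(i,j)\in\mathcal A}c_{ij}(f_{ij})$ over the flows $f$ whose net outflow at each node $i$ is $b_i$. As in [1], the costs $c_{ij}:R\to(-\infty,+\infty]$ satisfy:

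- (a) $c_{ij}$ is lower semicontinuous and strictly convex;
- (b) its conjugate $c^*_{ij}(\xi)=\sup_f\{\xi f-c_{ij}(f)\}$ is finite everywhere;
- (c) $c_{ij}$ attains its minimum at $0$.

Each $c_{ij}^*$ is then convex and continuously differentiable (see [12], Sections 25 and 26). We fix $p_d=0$. The dual problem is to minimize over $p\in R^{n-1}$ the convex function

$$q(p)=\sum_{(i,j)\in\mathcal A}c^*_{ij}(p_i-p_j)-\sum_{i\ne d}b_ip_i,$$

whose partial derivatives are

$$\frac{\partial q}{\partial p_i}(p)=\sum_{(i,j)\in\mathcal A}\nabla c^*_{ij}(p_i-p_j)-\sum_{(j,i)\in\mathcal A}\nabla c^*_{ji}(p_j-p_i)-b_i. \tag{1}$$

As in Theorem 3 of [1], we assume that $q$ has a unique minimizer $p^*$. Thus $\nabla q(p^*)=0$. The feasibility assumptions of [1] ensure that a minimizer exists, and we have no further use for them.

For Newton methods to be defined, $q$ must be twice differentiable near $p^*$, which we assume. The Hessian $H(p)$ is symmetric and positive semidefinite. Since each $\nabla c^*_{ij}$ is nondecreasing, (1) gives

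$$H_{ij}(p)\le0\quad\text{for } i\ne j. \tag{2}$$

## III. Asynchronous modified Newton methods

### A. Modified Newton methods

The modified Hessian is $\mathcal H(p)=H(p)+\Delta(p)$, where the diagonal matrix $\Delta(p)$ is chosen to make $\mathcal H(p)$ positive definite. Let $I_1,\dots,I_m$ be a partition of $\mathcal N-\{d\}$, with one subset for each parallel task.

Task $l$ uses a splitting $\mathcal H(p)=M_l(p)-N_l(p)$. We allow $M_l(p)$ to be any invertible matrix obtained from $\mathcal H(p)$ by replacing some off-diagonal entries, possibly none, by zero. Given $p$ and an integer $v\ge1$, the task computes

$$s^0=0,\qquad M_l(p)s^t=N_l(p)s^{t-1}+\nabla q(p),\quad t=1,\dots,v. \tag{3}$$

It returns the subvector $G_l(p)$ of $p-s^v$ indexed by $I_l$. These subvectors together form $G(p)$. Two choices of splitting are of interest.

- *Newton multisplitting.* The matrix $M_l(p)$ keeps the three diagonal blocks of $\mathcal H(p)$ indexed by $\bigcup_{j<l}I_j$, $I_l$ and $\bigcup_{j>l}I_j$. It is positive definite, hence invertible. Since $s^v=\sum_{j=0}^{v-1}(M_l^{-1}N_l)^jM_l^{-1}\nabla q(p)$, the mapping $G$ is the one defined in [1] by (25) and (26), or equivalently by (25) and (30).
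- *Modified Newton.* Here $M_l(p)=\mathcal H(p)$, so that $G(p)=p-\mathcal H(p)^{-1}\nabla q(p)$. This is the mapping (14) of [1].

Our regularity assumptions are as follows.

- (R1) $H(p^*)$ is nonsingular.
- (R2) Near $p^*$, we have $\mathcal H(p)=L(p)+D(p)$, where $L(p)\to H(p^*)$ as $p\to p^*$, and $D(p)$ is diagonal, nonnegative and bounded.

*Remark 1:* The proof in [1] starts from its formula (32) for $G'(p^*)$. That formula treats $\mathcal H$ as continuous at $p^*$ and takes the positive definite matrix $\mathcal H(p^*)$ to be the Jacobian $H(p^*)$ of $\nabla q$. In that setting (R1) holds, and (R2) holds with $D=0$. Assumption (R2) also holds, with $D=\Delta$, whenever $H$ is continuous at $p^*$ and $\Delta$ is nonnegative and bounded. The modification may thus be discontinuous, and it need not vanish at the solution.

### B. Parallel asynchronous algorithms

We first choose the norm. By (R1), the function $\frac12u^TH(p^*)u-\sum_iu_i$ has a unique minimizer $u$, and

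$$(H(p^*)u)_i=1\quad\text{for all } i. \tag{4}$$

By (2), replacing each $u_i$ by $|u_i|$ does not increase this function, so $u\ge0$. Then (2) and (4) give $H_{ii}(p^*)u_i\ge1$, so $u_i>0$. We put

$$\|x\|=\max_i\frac{|x_i|}{u_i},\qquad B(p^*,r)=\{p:\|p-p^*\|\le r\}.$$

*Theorem 1:* Under the assumptions of Section II, (R1) and (R2), there exist $r>0$ and $\theta\in(0,1)$, independent of $v$, the partition and the splittings, such that

$$\|G(p)-p^*\|\le\theta\|p-p^*\|\quad\text{for all } p\in B(p^*,r). \tag{5}$$

In particular, the synchronous iteration $p(k+1)=G(p(k))$ converges to $p^*$ from every point of this ball.

*Proof:* Clearly $G(p^*)=p^*$. For $p\ne p^*$, write

$$x=p-p^*,\qquad \rho=L(p)x-\nabla q(p),$$

and omit the argument $p$ from the matrices. Since $\nabla q(p)=H(p^*)x+o(\|x\|)$, assumption (R2) and (4) give $\rho=o(\|x\|)$ and $(Lu)_i\to1$ as $p\to p^*$. Hence there exist $r>0$ and $K\ge1$ such that, for $0<\|x\|\le r$ and all $i$,

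$$(Lu)_i-\frac{|\rho_i|}{\|x\|}\ge\frac12,\qquad 0<\mathcal H_{ii}u_i\le K. \tag{6}$$

Set $\theta=1-1/(2K)$.

Fix such a point $p$ and a task $l$. Let $e^t=p-s^t-p^*$ be the error after $t$ inner iterations, so that $e^0=x$. For $t\ge1$, subtract row $i$ of (3) from row $i$ of the identity $\mathcal Hx=\nabla q(p)+Dx+\rho$. In view of (2), we obtain

$$\mathcal H_{ii}e_i^t=\sum_{j\ne i}|\mathcal H_{ij}|\,e_j^{t_j}+D_{ii}x_i+\rho_i, \tag{7}$$

where $t_j=t$ if $M_l$ keeps the entry $(i,j)$, and $t_j=t-1$ otherwise.

Let $\sigma=\max_{0\le t\le v}\|e^t\|$, and note that $\sigma\ge\|x\|>0$. By (7) and (6),

$$\begin{aligned}\mathcal H_{ii}|e_i^t|&\le\sigma\Big(\sum_{j\ne i}|\mathcal H_{ij}|u_j+D_{ii}u_i+\frac{|\rho_i|}{\|x\|}\Big)\\&=\sigma\Big(\mathcal H_{ii}u_i-(Lu)_i+\frac{|\rho_i|}{\|x\|}\Big)\le\theta\sigma\,\mathcal H_{ii}u_i.\end{aligned}$$

Thus $\|e^t\|\le\theta\sigma<\sigma$ for every $t\ge1$. The maximum $\sigma$ is therefore attained at $t=0$, and $\|e^v\|\le\theta\|x\|$. The $l$-th subvector of $G(p)-p^*$ is that of $e^v$, and $l$ is arbitrary, so (5) follows. ∎

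We turn to the asynchronous model of [1]. From here to the end of this section, $p_l$ denotes the subvector of $p$ indexed by $I_l$. Let $T^l\subset\{0,1,2,\dots\}$ be the set of times at which task $l$ makes an update. The iterates are

$$p_l(k+1)=\begin{cases}G_l\big(p_1(\tau_1^l(k)),\dots,p_m(\tau_m^l(k))\big),&k\in T^l,\\ p_l(k),&k\notin T^l,\end{cases} \tag{8}$$

where, for all $l$ and $j$:

- (d) $T^l$ has infinitely many elements;
- (e) $0\le\tau_j^l(k)\le k$ for $k\in T^l$;
- (f) $\tau_j^l(k)\to\infty$ as $k\to\infty$ in $T^l$.

The next result is Theorem 3 of [1], with its regularity conditions made explicit.

*Theorem 2:* Suppose that the assumptions of Section II, (R1) and (R2) hold, and take $r$ from Theorem 1. Then every sequence (8) that satisfies (d), (e) and (f) and starts in $B(p^*,r)$ converges to $p^*$.

*Proof:* The ball is a product of intervals, so a vector assembled from subvectors of its points also lies in it. By (e), (5) and induction, all iterates lie in the ball. Hence $\lambda=\limsup_k\|p(k)-p^*\|$ is finite.

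Let $\epsilon>0$. By (f), the argument of $G_l$ in every sufficiently late update is within $\lambda+\epsilon$ of $p^*$. By (5), the components produced by such an update have weighted error at most $\theta(\lambda+\epsilon)$. By (d), from some time on, every component of $p(k)$ comes from such an update. Thus $\lambda\le\theta(\lambda+\epsilon)$. Letting $\epsilon\to0$ gives $\lambda=0$. ∎

*Remark 2:* The ball $B(p^*,r)$ is a neighborhood of $p^*$, so Theorem 2 also holds for a small enough ball in any other norm. The two companion results of [1] are included, again under (R1) and (R2). Theorem 2 of [1] is the last assertion of our Theorem 1, and Theorem 4 of [1] is our Theorem 2 with $M_l=\mathcal H$.

## IV. Counterexamples

We show that (R1) and (R2) cannot be omitted. Nothing in this section is needed for the proofs above.

In all the examples $b=0$ and $p^*=0$. The zero flow is feasible and the costs have finite derivatives there, so the feasibility assumptions of [1] hold. Each example satisfies every hypothesis printed in Theorem 3 of [1], and convergence fails from points arbitrarily close to $p^*$.

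### A. Assumption (R1)

Take nodes $1,2,d$ and arcs $(1,2)$, $(2,d)$, with costs

$$c_{12}(f)=-|f|-\ln(1-|f|),\qquad c_{2d}(f)=\tfrac34|f|^{4/3},$$

where $c_{12}(f)=+\infty$ for $|f|\ge1$. Write $\xi=p_1-p_2$ and $\phi(\xi)=\xi/(1+|\xi|)$. Then

$$q(p)=|\xi|-\ln(1+|\xi|)+\tfrac14p_2^4,\qquad \nabla q(p)=\big(\phi(\xi),\ p_2^3-\phi(\xi)\big).$$

The function $q$ is twice continuously differentiable, and $0$ is its only minimizer. With the constant matrix $\Delta=\mathrm{diag}(0,1)$,

$$\mathcal H(p)=\begin{pmatrix}\phi'(\xi)&-\phi'(\xi)\\-\phi'(\xi)&\phi'(\xi)+3p_2^2+1\end{pmatrix}$$

is positive definite everywhere, since $\phi'(\xi)=(1+|\xi|)^{-2}>0$. Assumption (R2) holds, but $H(0)$ is singular.

For $I_1=\{1\}$, $I_2=\{2\}$ and $v=1$, the Newton multisplitting mapping is

$$G_1(p)=p_2-\xi|\xi|,\qquad G_2(p)=p_2+\frac{\phi(\xi)-p_2^3}{\phi'(\xi)+3p_2^2+1}.$$

We build a schedule in phases. Suppose that a phase starts at $(\alpha,-\beta)$ with $\alpha,\beta>0$, and let $\gamma=\max\{0,\alpha-\alpha^2\}$.

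First, task 2 updates with current values until $p_2>\gamma$. To see that this takes finitely many steps, we check that $\phi(\alpha-z)>z^3$ for $z\in[-\beta,\gamma]$. This is clear for $z\le0$. If $0<z\le\alpha-\alpha^2$, then $\alpha<1$ and

$$\phi(\alpha-z)\ge\phi(\alpha^2)>\alpha^2/2>\alpha^3(1-\alpha)^3\ge z^3.$$

The continuous increment $G_2(\alpha,z)-z$ therefore has a positive minimum on $[-\beta,\gamma]$, and $p_2$ reaches a value $\alpha'>\gamma$.

Next, task 1 updates once, using the vector $(\alpha,-\beta)$ from the start of the phase. The phase ends at $(-\beta',\alpha')$, where $\beta'=\beta+(\alpha+\beta)^2$. Both $\alpha'$ and $\beta'$ are positive, and

$$\alpha'+\beta'>\alpha-\alpha^2+\beta+(\alpha+\beta)^2>\alpha+\beta.$$

Since $G(-p)=-G(p)$, the construction can be repeated indefinitely, with the signs reversed each time. Both tasks work in every phase and use no value older than the start of that phase, so (d), (e) and (f) hold. The quantity $|p_1|+|p_2|$ increases from phase to phase. The iterates therefore do not converge to $0$, however small the initial $\alpha$ and $\beta$ are.

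### B. Assumption (R2)

Take a single arc $(1,d)$ and a single task without delays, so that $G(p)=p-q'(p)/\mathcal H(p)$. In the three cases below, $\mathcal H>0$ and $H(0)=1$, so (R1) holds.

*Negative modification.* Let $c_{1d}(f)=f^2/2$ and $\Delta=-1/2$. Then $G(p)=-p$.

*Unbounded modification.* Keep the same cost. For $p>0$, let $a(p)$ be the largest number $2^j$, $j\in Z$, that is strictly less than $p$, and put $\Delta(p)=(p+a(p))/(p-a(p))$. Put $\Delta(p)=0$ for $p\le0$. For $p>0$ we get $G(p)=(p+a(p))/2$ and $a(G(p))=a(p)$. From any $p(0)>0$, the iterates converge to $a(p(0))\ne0$.

*Discontinuous Hessian.* Let $g(p)=p+\frac12p^2\sin(1/p)$, with $g(0)=0$. Then $g'(0)=1$ and, for $p\ne0$,

$$g'(p)=1+p\sin(1/p)-\tfrac12\cos(1/p)\ge\tfrac12-\tfrac1\pi>0.$$

Hence $g$ is an increasing bijection of $R$. The cost $c_{1d}(f)=\int_0^fg^{-1}(y)\,dy$ satisfies (a), (b) and (c), and $q'=g$. Take $\Delta=0$. At the points $p=\pm1/(2\pi j)$, $j=1,2,\dots$, we have $g(p)=p$ and $g'(p)=1/2$, so $G(p)=-p$.

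## V. Conclusions

Under (R1) and (R2), we have derived the three local convergence theorems of [1] from the row identity (7). Taking the maximum over all inner iterates removes the need to compute the derivative of the iteration mapping or to study its spectrum. It also gives one ball of convergence for all partitions, numbers of inner iterations and admissible delays.

Uniqueness of the optimal price vector cannot replace nonsingularity of the Hessian, even when the dual function is twice continuously differentiable and the modification is constant and nonnegative. Convergence in the singular case requires further restrictions, which we have not studied.
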